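# Copying Is Not Enough: On-Policy Correction and the Phase Transition for $g$-Measures at Variation $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A $g$-function is a rule for drawing the next symbol of a sequence given its infinite past. A classical problem asks how quickly such a rule must forget in order to have only one stationary law. Let $r_n$ be the largest effect on $\log g$ of the symbols more than $n$ steps back. Uniqueness is known to hold when $\limsup \sqrt n\, r_n<2$, and it can fail when $r_n=O(n^{-1/2+\varepsilon})$. Berger, Conache, Johansson and Öberg raised the possibility of a phase transition at the order $n^{-1/2}$ itself. We prove that this transition exists, by constructing a strictly positive $g$-function on two symbols with $r_n=O(n^{-1/2})$ and more than one stationary law. We also show that the transition does not occur at the constant $2$: uniqueness holds whenever $\limsup\sqrt n\,r_n<2\sqrt2$. The construction parallels a principle from imitation learning with noisy experts, due to Sriraman, Liu, Hsu and Block: a constant level of noise compounds when the expert is copied, but need not compound when the expert corrects the learner at the learner's own states.

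## 1 Introduction

Chains with complete connections, or $g$-measures, extend Markov chains to unbounded memory [7, 14]. They arise in ergodic theory and one-dimensional statistical mechanics, and they describe the stationary behavior of autoregressive models with unlimited context. A finite Markov chain with positive transition probabilities has one stationary law. With unbounded memory, the answer depends on the *variation* $r_n$, which measures how much the symbols more than $n$ steps back can change the log-probability of the next symbol.

Earlier work has approached the boundary of uniqueness from both sides. Summable variation suffices [7], as do Berbee's weaker condition [1], square-summable variation [12], and $r_n=o(n^{-1/2})$ [13]. Bramson and Kalikow [4] showed that $r_n\to0$ does not suffice. Berger, Hoffman and Sidoravicius [3] then gave counterexamples with variation in $\ell^p$ for every $p>2$. More recently, Berger, Conache, Johansson and Öberg [2] proved uniqueness when $\limsup\sqrt n\,r_n<2$, and pointed to a possible phase transition like that of the long-range Ising model. To our knowledge, no counterexample of order $n^{-1/2}$ was known, so uniqueness might have held for every constant. We therefore ask: *Can uniqueness fail when $r_n=O(n^{-1/2})$, and if so, is $2$ the critical constant?*

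Our approach has a parallel in the work of Sriraman, Liu, Hsu and Block [18] on learning from an expert whose actions are corrupted with constant probability. A learner that copies corrupted trajectories pays a price exponential in the horizon. A learner that rolls out its own policy, and requests noisy labels at the states it reaches, does not. For a deterministic expert and noise satisfying a margin condition, the horizon disappears from their bound altogether.

Our arguments have analogues of both their viewpoint and this separation. First, we roll out a single reference policy and score it with $g$ on the prefixes that it generates. This gives a new uniqueness criterion.

**Theorem 1 (Informal version of Theorem 4 and Corollary 1).** *There is only one $g$-measure if $\sum_n\exp(-\beta\sum_{j<n}r_j^2)=\infty$ for some $\beta>1/8$. This holds in particular when $\limsup\sqrt n\,r_n<2\sqrt2$.*

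Second, we let the number of time scales play the role of the horizon. To break uniqueness, we must carry information from the infinitely remote past down through infinitely many scales. At variation $n^{-1/2}$, the link between neighboring scales has constant noise, so repeated copying loses the message. We instead let each scale act as a noisy expert that labels the current state of the next finer scale. This gives our main result.

**Theorem 2 (Informal version of Theorem 5).** *There is a $g$-function on two symbols, as close to a fair coin as desired, with $r_n=O(n^{-1/2})$ and at least two $g$-measures.*

Together, these results show that there is a transition at the order $n^{-1/2}$, with a finite critical constant strictly larger than $2$. We do not determine the value of that constant.

Section 2 states the problem formally. Section 3 treats uniqueness and Section 4 gives the construction. Section 5 discusses limitations and related work. All proofs are in the appendices.

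## 2 Formal Problem Setup and Preliminaries

Let $\mathcal A$ be a finite alphabet. A *past* is a left-infinite sequence $x=(\dots,x_{-2},x_{-1})$ over $\mathcal A$. For a finite word $w$, we write $xw$ for the past obtained by appending $w$ to $x$.

**Definition 1.** A *$g$-function* is a strictly positive function $g(a\mid x)$, continuous in the product topology, with $\sum_{a\in\mathcal A}g(a\mid x)=1$ for every past $x$. A *$g$-measure* is the law of a stationary process $(y_t)_{t\in\mathbb Z}$ satisfying $\mathbb P(y_t=a\mid y_{<t})=g(a\mid y_{<t})$ almost surely.

**Definition 2 (Variation).** For $n\ge0$, let
$$
r_n=r_n(g)=\sup_{a,\,x,\,x',\,w\in\mathcal A^n}\big|\log g(a\mid xw)-\log g(a\mid x'w)\big|,
\qquad V_n=\sum_{j=0}^{n-1}r_j^2 .
$$

The sequence $r_n$ is finite and decreases to zero. It is the usual $\operatorname{var}_n\log g$, up to a shift of the index by one. We write $P_x$ for the law of the sequence obtained by rolling out $g$ from the past $x$. For comparison, we recall the closest earlier results.

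**Theorem 3 ([2, 3, 12]).** *There is only one $g$-measure if $\sum_n r_n^2<\infty$ or if $\limsup\sqrt n\,r_n<2$. For every $p>2$, some $g$-function with $\sum_n r_n^p<\infty$ has more than one $g$-measure.*

Define the *critical constant*
$$
c_\star=\inf\Big\{\limsup_{n\to\infty}\sqrt n\,r_n(g)\;:\;g\text{ has more than one }g\text{-measure}\Big\},
$$
where the infimum ranges over all finite alphabets. Theorem 3 gives $2\le c_\star\le\infty$. The question of the introduction becomes:

> *Is $c_\star$ finite, and does it equal $2$?*

## 3 Restarted Rollouts Give Uniqueness Below $2\sqrt2$

Our first result is an analogue of Berbee's condition $\sum_n\exp(-\sum_{j<n}r_j)=\infty$, with the variations squared.

**Theorem 4.** *Suppose that $\sum_{n\ge0}e^{-\beta V_n}=\infty$ for some $\beta>1/8$. Then there is exactly one $g$-measure.*

The proof is in Appendix B. It builds a reference policy $\bar g$ that starts from the empty word. On its own prefixes of length $n$, this policy is within KL divergence $r_n^2/8$ of $g$, whatever the earlier past may be. Any chain driven by $g$ can therefore pass for a rollout of $\bar g$ for $n$ steps with probability of order $e^{-\beta V_n}$. We restart whenever such an attempt fails. If the series diverges, long attempts occupy most of the time, and all ergodic $g$-measures must have the same word frequencies.

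**Corollary 1.** *There is exactly one $g$-measure if $\liminf V_n/\log n<8$. In particular, this holds if $\limsup\sqrt n\,r_n<2\sqrt2$.*

Theorem 4 contains both uniqueness statements in Theorem 3. Since $r_j\to0$, it also covers every $g$-function satisfying Berbee's condition. We show next that it is optimal up to the value of the constant $1/8$.

## 4 On-Policy Correction Gives Non-Uniqueness at the Critical Order

We begin with an informal motivation. A bias of size $a$ in a sequence of coin flips can be read in about $a^{-2}$ steps. The constraint $r_n\le C/\sqrt n$ allows that bias to depend on about $C^2a^{-2}$ past symbols. Each time scale can thus send a bit to the next finer scale with some error probability $q$. This probability is small when $C$ is large, but it does not decrease from one scale to the next. If every scale copies the bit it receives, only a correlation $(1-2q)^H$ survives $H$ scales. This is the compounding that affects offline imitation in [18].

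To avoid it, we change what the bit means. Level $k$ holds a real-valued state $W_k$. Its expert, level $k+1$, looks at the state that level $k$ has *actually reached* and sends the label $\operatorname{sgn}(W_{k+1}-W_k)$. Level $k$ decodes this label greedily and takes a small step. A wrong label causes a bounded displacement, which later labels can correct. Neighboring states stay within distance one, so $W_k$ ranges over $[-k,k]$. The two phases correspond to $W_k$ increasing or decreasing with $k$.

Algorithm 1 implements this with symbols $y_t\in\{-1,1\}$. Fix an integer $m\ge2$, let $A=300$, and for $k\ge1$ set
$$
a_k=4^{-k-m},\qquad T_k=A^2/a_k^2,\qquad h_k=\frac1{20\,T_{k+1}},\qquad L_k=200\,T_{k+1}.
$$
All levels transmit through the same sequence. To separate neighboring levels, we use the carrier $\chi_k(t)=1$ for even $k$ and $\chi_k(t)=y_{t-1}$ for odd $k$. We take $\operatorname{sgn}0=0$, and $\operatorname{proj}_J$ denotes projection onto an interval $J$.

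---

**Algorithm 1: Cascade of on-policy corrections**

Given $y\in\{-1,1\}^{\mathbb Z}$, set $W_0\equiv0$. For $k=1,2,\dots$ in turn, define the following for all $t\in\mathbb Z$.

1. **Decode the expert's label.**
$$b_{k+1}(t)=\operatorname{sgn}\sum_{s=t-T_{k+1}+1}^{t}\chi_{k+1}(s)\Big(y_s-\sum_{j=1}^{k-1}u_j(s)\Big).$$
2. **Form the update map.** With $J_k(t)=[W_{k-1}(t)-1,\;W_{k-1}(t)+1]$,
$$\phi_{k,t}(w)=\operatorname{proj}_{J_k(t)}\Big(w+h_kb_{k+1}(t)-\tfrac{h_k}2\big(w-W_{k-1}(t-1)\big)\Big).$$
3. **Roll out over a finite window.**
$$W_k(t)=\phi_{k,t}\circ\phi_{k,t-1}\circ\dots\circ\phi_{k,t-L_k+1}\big(W_{k-1}(t-L_k)\big).$$
4. **Label the level below.**
$$\sigma_k(t)=\operatorname{sgn}\big(W_k(t)-W_{k-1}(t)\big),\qquad u_k(t)=a_k\chi_k(t)\sigma_k(t-2).$$

**Return** $\displaystyle g(y_t\mid y_{<t})=\frac12\Big(1+y_t\sum_{k\ge1}u_k(t)\Big)$.

---

Stage $k$ uses only $y$ and the earlier stages, so the definition is not circular. Every step commutes with time shifts, and $u_k(t)$ depends only on $y_{<t}$.

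**Theorem 5.** *For every $m\ge2$, Algorithm 1 defines a $g$-function on $\{-1,1\}$ with $|g-\frac12|\le4^{-m}$ and*
$$
r_n(g)\le\frac{48000}{\sqrt n}\qquad\text{for all }n\ge1 .
$$
*It has $g$-measures $\mu^+$ and $\mu^-$ with $\mu^\pm(\sigma_1(0)=\pm1)\ge3/4$. In particular, $\mu^+\ne\mu^-$.*

The proof is in Appendix C. We fix the label at level $N+1$ and show that level $1$ agrees with it with probability at least $3/4$, *for every $N$*. This is the counterpart of a horizon-free guarantee. To prove it, we trace the state of level $1$ backward through time and across levels. A potential decreases along this walk, and a disagreement is possible only if decoding faults occupy a fixed fraction of some initial part of the walk. A union bound shows that this is unlikely.

**Corollary 2.** *We have $2\sqrt2\le c_\star\le48000$. Moreover, Theorem 4 becomes false if $1/8$ is replaced by any positive constant below $48000^{-2}$.*

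## 5 Discussion

We have shown that uniqueness of $g$-measures breaks down at the order $n^{-1/2}$, with no logarithmic correction, and that the critical constant exceeds $2$. Table 1 places these results among earlier ones.

**Table 1.** Conditions on the variation and their consequences.

| Conclusion | Condition | Reference |
|---|---|---|
| Unique | $\sum_n\exp(-\sum_{j<n}r_j)=\infty$ | [1] |
| Unique | $\sum_n r_n^2<\infty$ | [12] |
| Unique | $r_n=o(n^{-1/2})$ | [13] |
| Unique | $\limsup\sqrt n\,r_n<2$ | [2] |
| Unique | $\limsup\sqrt n\,r_n<2\sqrt2$ | Corollary 1 |
| Unique | $\sum_n e^{-\beta V_n}=\infty$ for some $\beta>1/8$ | Theorem 4 |
| Uniqueness can fail | $\sum_n r_n^p<\infty$, for any fixed $p>2$ | [3] |
| Uniqueness can fail | $r_n\le48000/\sqrt n$ | Theorem 5 |

### 5.1 Limitations

First, the bounds on $c_\star$ are far apart, and we have not optimized the upper one. Second, Theorem 4 gives uniqueness only, whereas [13] also obtains the Bernoulli property under its hypotheses. Third, our discussion of copying is motivation, and we do not claim an impossibility theorem for majority rules.

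### 5.2 Related Work

**Uniqueness.** Hellinger estimates, and with them the squares of the variations, were brought to this problem by Johansson and Öberg [12]. They were developed through block couplings in [13, 2]. Renewal arguments with infinite mean appear in Berbee's work [1]. Our proof combines a renewal argument with a comparison to one reference process that is close to all pasts at once. The reference policy is a one-step version of Shtarkov's normalized maximum likelihood [17].

**Non-uniqueness.** The examples in [4, 3, 6] use majority rules over long windows. From [3] in particular we take the idea of passing a sign between scales through weak biases. The analogous borderline for the long-range Ising model, with interaction $1/r^2$, was settled by Fröhlich and Spencer [9].

**Feedback and reliable computation.** Querying an expert at learner-visited states goes back at least to DAgger [15]. Its separation from copying under constant noise, and the use of greedy decisions under a margin, appear in [18]. We do not invoke a theorem of that paper. Sending corrections to a receiver's current estimate is also classical in feedback coding [16]. Subtracting stronger signals before decoding weaker ones comes from superposition coding [5]. Hierarchies that preserve information under noise appear in the work of Gács [10], and our backward walk is a Peierls argument in the spirit of Toom [19].

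### 5.3 Future Directions

The main remaining question is the value of $c_\star$. It would also be interesting to know whether a monotone $g$-function can have two $g$-measures at the order $n^{-1/2}$. Finally, one may ask whether the series in Theorem 4 gives the right criterion, up to the constant $\beta$, for irregular variation sequences.

## References

[1] H. Berbee. Chains with infinite connections: uniqueness and Markov representation. *Probab. Theory Related Fields*, 1987.

[2] N. Berger, D. Conache, A. Johansson, and A. Öberg. Doeblin measures: uniqueness and mixing properties. arXiv preprint, 2023.

[3] N. Berger, C. Hoffman, and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory Dynam. Systems*, 2018.

[4] M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. *Israel J. Math.*, 1993.

[5] T. Cover. Broadcast channels. *IEEE Trans. Inform. Theory*, 1972.

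[6] J. C. A. Dias and S. Friedli. Uniqueness vs. non-uniqueness for complete connections with modified majority rules. *Probab. Theory Related Fields*, 2016.

[7] W. Doeblin and R. Fortet. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France*, 1937.

[8] R. Fernández and G. Maillard. Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. *J. Stat. Phys.*, 2005.

[9] J. Fröhlich and T. Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. *Comm. Math. Phys.*, 1982.

[10] P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.*, 2001.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[12] A. Johansson and A. Öberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.*, 2003.

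[13] A. Johansson, A. Öberg, and M. Pollicott. Unique Bernoulli $g$-measures. *J. Eur. Math. Soc.*, 2012.

[14] M. Keane. Strongly mixing $g$-measures. *Invent. Math.*, 1972.

[15] S. Ross, G. Gordon, and D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[16] J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory*, 1966.

[17] Yu. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[18] V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

[19] A. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 1980.

## Appendix A: Technical Tools

Besides Birkhoff's ergodic theorem and Kolmogorov's maximal inequality for martingales, we use two standard facts.

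**Lemma 1.** *(a) Every $g$-function has a $g$-measure. If it has more than one, then it has two distinct ergodic ones.*

*(b) Suppose that $g_N\to g$ uniformly and that $\mu_N$ is a $g_N$-measure. Then every weak limit point of $(\mu_N)$ is a $g$-measure.*

*Proof.* The $g$-measures form a nonempty compact convex set whose extreme points are ergodic (see, e.g., [8]), which gives (a). For (b), pass to the limit in the identity
$$\mathbb E_{\mu_N}\big[F(y_{<0})\big(\mathbb I\{y_0=a\}-g_N(a\mid y_{<0})\big)\big]=0,$$
which holds for every continuous $F$. Stationarity is also preserved by weak limits. ∎

**Lemma 2 (Hoeffding [11]).** *(a) If $X$ takes values in an interval of length $r$, then $\operatorname{Var}X\le r^2/4$ and $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2r^2/8}$ for all real $\lambda$.*

*(b) Let $(\xi_s)$ be a finite sequence of martingale differences, each conditionally supported in an interval of length $2$. Let $(\gamma_s)$ be predictable with $\sum_s\gamma_s^2\le v$ almost surely. Then $\mathbb P(\sum_s\gamma_s\xi_s\ge z)\le e^{-z^2/(2v)}$ for all $z\ge0$.*

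Part (b) follows from (a), because $\exp\sum_s(\lambda\gamma_s\xi_s-\lambda^2\gamma_s^2/2)$ is a supermartingale.

## Appendix B: Proofs from Section 3

### B.1 The reference policy

For a finite word $w$, define
$$
\bar g(a\mid w)=\frac{\sup_xg(a\mid xw)}{\sum_{a'}\sup_xg(a'\mid xw)} .
$$
Let $\bar P$ be the law of the rollout of $\bar g$ from the empty word. Fix $\beta>1/8$. For a past $x$ and a word $w$ of length $n$, set
$$
\Lambda_j=\log\frac{\bar P(w_{1:j})}{P_x(w_{1:j})}-\beta V_j,
\qquad
\kappa_n(x,w)=\exp\Big(\min_{0\le j\le n}\Lambda_j\Big).
$$
Here $\Lambda_0=0$. Thus $\kappa_0=1$, and $\kappa_n$ can only decrease as $w$ is extended. We will use it as a survival probability.

**Lemma 3.** *There is a finite $B$, depending only on $\beta$, such that for all $x$, $n$ and $E\subseteq\mathcal A^n$,*
$$
e^{-B}e^{-\beta V_n}\big(\bar P(E)-\tfrac14\big)_+\;\le\;\sum_{w\in E}P_x(w)\,\kappa_n(x,w)\;\le\;e^{-\beta V_n}.
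$$

*Proof.* Let $R=\max_{0\le j\le n}(\Lambda_n-\Lambda_j)\ge0$. By definition,
$$P_x(w)\kappa_n(x,w)=e^{-\beta V_n}\bar P(w)e^{-R}.$$
This proves the upper bound. For the lower bound, it suffices to find $B$ such that $\bar P(R>B)\le1/4$ for all $x$ and $n$.

Fix a prefix $w'$ of length $j$, and let $X(a)=\log\bar g(a\mid w')-\log g(a\mid xw')$. Up to the normalizing constant, which does not depend on $a$, this quantity lies in $[0,r_j]$. For $a\sim\bar g(\cdot\mid w')$ we have $\mathbb Ee^{-X}=1$. Lemma 2(a) therefore gives
$$\mathbb EX\le r_j^2/8,\qquad \operatorname{Var}X\le r_j^2/4 .$$
Let $M$ be the martingale part of $\Lambda$ under $\bar P$, and let $\epsilon=\beta-1/8$. It follows that
$$
\Lambda_n-\Lambda_j\le M_n-M_j-\epsilon(V_n-V_j),\qquad \mathbb E(M_n-M_j)^2\le(V_n-V_j)/4 .
$$

For $i\ge0$, let $j_i$ be the least $j$ with $V_n-V_j\le2^i$. Suppose that $\Lambda_n-\Lambda_j>B$, and let $i\ge0$ be least with $V_n-V_j\le2^i$. Then $j\ge j_i$ and $V_n-V_j\ge(2^i-1)/2$, so
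$$
\max_{j_i\le l\le n}|M_l-M_{j_i}|\ge\tfrac12\big(B+\epsilon(2^i-1)/2\big).
$$
Kolmogorov's inequality and a union bound over $i$ give
$$
\bar P(R>B)\le\sum_{i\ge0}\frac{2^i}{\big(B+\epsilon(2^i-1)/2\big)^2}.
$$
The right side does not depend on $x$ or $n$. It tends to zero as $B\to\infty$, by dominated convergence. ∎

### B.2 Proof of Theorem 4

Suppose that uniqueness fails. By Lemma 1(a), there are distinct ergodic $g$-measures $\mu$ and $\nu$. Choose a word $u$ with $\Delta=|\mu(u)-\nu(u)|>0$.

Let $E_n^\mu\subseteq\mathcal A^n$ consist of the words in which the number of occurrences of $u$, divided by $n$, differs from $\mu(u)$ by at least $\Delta/2$. Define $E_n^\nu$ likewise. Then $E_n^\mu\cup E_n^\nu=\mathcal A^n$.

Set $\delta=e^{-B}/5$. By the ergodic theorem for the inverse shift, there is $n_0\ge1$ such that, for every $t$,
$$
\mu\big(y_{t-n+1:t}\in E_n^\mu\text{ for some }n\ge n_0\big)\le\delta, \tag{1}
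$$
and the same holds for $\nu$.

**The restart process.** Fix $N>n_0$. Draw $y\sim\mu$, and independently draw i.i.d. uniform variables $U_0,U_1,\dots$ on $[0,1]$. An *attempt* started at time $s$ is *alive at time $s+n$* if
$$n<N\qquad\text{and}\qquad U_s\le\kappa_n(y_{\le s},\,y_{s+1:s+n}).$$
The first attempt starts at time $0$. A new attempt starts at the first time at which the current one is not alive. Exactly one attempt is then alive at each time $t\ge0$.

Let $p_s$ be the probability that an attempt starts at $s$. This event is determined by $y_{\le s}$ and $U_0,\dots,U_{s-1}$. Condition on these variables, and let $n<N$. The probability that the attempt is alive at $s+n$ and has $y_{s+1:s+n}\in E$ is then the sum in Lemma 3, with $x=y_{\le s}$.

**Counting.** Each of the times $0,\dots,T-1$ has a live attempt. With $S_N=\sum_{n<N}e^{-\beta V_n}$, the upper bound in Lemma 3 gives
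$$
T\le S_N\sum_{s<T}p_s. \tag{2}
$$

For $s<T$ and $n_0\le n<N$, consider the event that an attempt starts at $s$, is alive at $s+n$, and has $y_{s+1:s+n}\in E_n^\mu$. For a fixed value of $t=s+n$, these events are disjoint and contained in the event in (1). Summing over $t<T+N$ and applying the lower bound in Lemma 3 yields
$$
\delta\,(T+N)\ge e^{-B}\Big(\sum_{s<T}p_s\Big)\sum_{n_0\le n<N}e^{-\beta V_n}\big(\bar P(E_n^\mu)-\tfrac14\big)_+ .
$$
Apply (2) and let $T\to\infty$ to obtain
$$
\delta\ge\frac{e^{-B}}{S_N}\sum_{n_0\le n<N}e^{-\beta V_n}\big(\bar P(E_n^\mu)-\tfrac14\big).
$$

The same inequality holds for $\nu$. Since $\bar P(E_n^\mu)+\bar P(E_n^\nu)\ge1$, adding the two gives
$$
2\delta\ge\frac{e^{-B}}2\cdot\frac{S_N-S_{n_0}}{S_N}.
$$
By hypothesis $S_N\to\infty$, so $\delta\ge e^{-B}/4$. This contradicts the choice of $\delta$. ∎

### B.3 Proof of Corollary 1

Choose $\beta>1/8$ and $\rho<1$ such that $\beta V_N\le\rho\log N$ for infinitely many $N$. Since $V_n$ is nondecreasing, $S_N\ge Ne^{-\beta V_N}\ge N^{1-\rho}$ for these $N$. Hence Theorem 4 applies. Finally, if $\limsup\sqrt n\,r_n=c$, then $\limsup V_n/\log n\le c^2$. ∎

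## Appendix C: Proofs from Section 4

We first bound the variation. We then derive Theorem 5 from a statement about finitely many levels, and prove that statement in the last two subsections. Throughout, we use
$$
\sum_{k\ge1}a_k=\frac{4^{-m}}3\le\frac1{48},\qquad a_k\sqrt{T_k}=A,\qquad T_{k+1}=16\,T_k .
$$

### C.1 The variation of the cascade

**Lemma 4.** *Algorithm 1 defines a $g$-function with $|g-\frac12|\le4^{-m}$ and $r_n\le160A/\sqrt n$ for all $n\ge1$.*

*Proof.* The bound on $|g-\frac12|$ follows from $|u_k|\le a_k$. Let $\ell_0=0$ and $\ell_k=\ell_{k-1}+L_k+T_{k+1}$. We claim that $W_k(t)$ depends only on $y_{t-\ell_k:t}$.

Assume this for all levels below $k$. Step 3 uses $W_{k-1}$ at times in $[t-L_k,t]$ and $b_{k+1}$ at times in $[t-L_k+1,t]$. The latter use $y_s$, $y_{s-1}$ and $\sigma_j(s-2)$, for $j<k$ and $t-L_k-T_{k+1}+2\le s\le t$. The claim follows by induction.

Thus $u_k(t)$ depends only on the last $\ell_k+2$ symbols before time $t$, and
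$$\ell_k+2\le201\cdot\tfrac{16}{15}T_{k+1}+2\le215\,T_{k+1}.$$

Suppose that two pasts agree in their last $n$ symbols. Let $k\ge1$ be least with $215\,T_{k+1}>n$. The two pasts give the same $u_j$ for all $j<k$, so their values of $\sum_ju_j$ differ by at most
$$
2\sum_{j\ge k}a_j=\frac{32}3\cdot\frac A{\sqrt{T_{k+1}}}\le\frac{32\sqrt{215}}3\cdot\frac A{\sqrt n}.
$$
The function $z\mapsto\log(1+z)$ is $\frac{48}{47}$-Lipschitz on $[-\frac1{48},\frac1{48}]$, and $\frac{48}{47}\cdot\frac{32\sqrt{215}}3<160$. This proves the bound on $r_n$, and with it continuity. ∎

### C.2 Proofs of Theorem 5 and Corollary 2

For $N\ge1$ and $\theta\in\{-1,1\}$, define
$$
f(t)=\sum_{k\le N}u_k(t)+\theta\,a_{N+1}\chi_{N+1}(t),
\qquad
g_N^\theta(y_t\mid y_{<t})=\tfrac12\big(1+y_tf(t)\big).
$$
This is the cascade with the label at level $N+1$ fixed to $\theta$ and all higher levels removed. Let $\mu_N^\theta$ be a $g_N^\theta$-measure.

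**Proposition 1.** *For all $N$ and $\theta$, we have $\mu_N^\theta(\sigma_1(0)=\theta)\ge3/4$.*

*Proof of Theorem 5.* Lemma 4 gives the stated bounds, since $160A=48000$. For either $\theta$, we have $g_N^\theta\to g$ uniformly. By compactness and Lemma 1(b), a subsequence of $(\mu_N^\theta)_N$ converges weakly to a $g$-measure $\mu^\theta$. The event $\{\sigma_1(0)=\theta\}$ depends on finitely many symbols and does not depend on $N$. The bound in Proposition 1 therefore passes to the limit. ∎

*Proof of Corollary 2.* The bounds on $c_\star$ follow from Corollary 1 and Theorem 5. With $C=48000$, the cascade has $V_n\le r_0^2+C^2(1+\log n)$. Hence $\sum_ne^{-V_n/C^2}=\infty$, although uniqueness fails. ∎

It remains to prove Proposition 1. Fix $N$ and $\theta$, and let $y\sim\mu_N^\theta$. From now on, write $\sigma_{N+1}\equiv\theta$ and $\sigma_k\equiv0$ for $k>N+1$, so that
$$f(t)=\sum_ka_k\chi_k(t)\sigma_k(t-2).$$
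This convention does not alter $W_1,\dots,W_N$ or $b_2,\dots,b_{N+1}$.

### C.3 Decoding faults are sparse

The innovations $\xi_s=y_s-f(s)$ are martingale differences. Each is conditionally supported in an interval of length $2$, and $|\xi_s|\le2$. For $1\le k\le N$, define
$$
c_k(s)=\chi_{k+1}(s)+a_k\sigma_k(s-1).
$$
This coefficient is determined by $y_{<s}$, and $|c_k(s)|\le2$.

For $1\le k\le N$ and $i\in\mathbb Z$, the *cell* $v=(k,i)$ is the set of points $(k,t)$ with $iT_{k+1}<t\le(i+1)T_{k+1}$. Write $T_v=T_{k+1}$, $c_v=c_k$, and $I_v=\big((i-1)T_v,\,(i+1)T_v\big]$. Call $v$ *faulty* if
$$
\Big|\sum_{s\in I_v,\;s\le t}c_v(s)\xi_s\Big|\ge\frac A4\sqrt{T_v}\qquad\text{for some }t\in I_v. \tag{3}
$$

**Lemma 5 (Margin).** *Suppose that $(k,t)$ lies in a cell that is not faulty, and that $\sigma_{k+1}(s)=\theta$ for all $s\in[t-T_{k+1}-1,\,t-2]$. Then $b_{k+1}(t)=\theta$.*

*Proof.* Write $a=a_{k+1}$ and $T=T_{k+1}$. We have $\chi_k(s)\chi_{k+1}(s)=y_{s-1}=\xi_{s-1}+f(s-1)$. The summand at time $s$ in Step 1 therefore equals
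$$
a\,\sigma_{k+1}(s-2)+\chi_{k+1}(s)\xi_s+a_k\sigma_k(s-2)\xi_{s-1}+e_s,
$$
where
$$
|e_s|\le a_k|f(s-1)|+\sum_{j\ge k+2}a_j\le\frac a{12}+\frac a3 .
$$

Sum over $s\in(t-T,t]$. Shifting the index in the third term by one changes the sum by at most $4a_k=16a\le aT/12$. Hence the total is within $aT/2$ of
$$
\theta aT+\sum_{s=t-T+1}^tc_k(s)\xi_s .
$$
The last sum is a difference of two of the partial sums in (3). Its absolute value is thus strictly less than $A\sqrt T/2=aT/2$. The total therefore has sign $\theta$. ∎

Different levels use the same innovations, so their faults are dependent. The next lemma controls them jointly.

**Lemma 6.** *Any fixed set $\mathcal S$ of $p$ cells is entirely faulty with probability at most $e^{-47p}$.*

*Proof.* For $v\in\mathcal S$, let $\tau_v$ be the first $t\in I_v$ at which the inequality in (3) holds, or the right endpoint of $I_v$ if there is none. This is a stopping time. For a choice of signs $\varsigma\in\{-1,1\}^{\mathcal S}$, define the predictable coefficients
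$$
\gamma_s=\sum_{v\in\mathcal S}\varsigma_v\,T_v^{-1/2}\,c_v(s)\,\mathbb I\{s\in I_v,\ s\le\tau_v\}.
$$

Each time $s$ lies in at most two intervals $I_v$ per level, and $T_v^{-1/2}$ decreases by a factor of $4$ from one level to the next. Thus $|\gamma_s|$ is at most $2\cdot2\cdot\frac43$ times the largest $T_v^{-1/2}$ with $v\in\mathcal S$ and $s\in I_v$. Since $|I_v|=2T_v$, we obtain
$$
\sum_s\gamma_s^2\le29\sum_s\;\sum_{v\in\mathcal S:\,s\in I_v}\frac1{T_v}=58p .
$$

If every cell of $\mathcal S$ is faulty, then $\sum_s\gamma_s\xi_s\ge Ap/4$ for some choice of signs. By Lemma 2(b) and a union bound, this has probability at most
$$2^p\exp(-A^2p/1856)\le e^{-47p}. \qquad ∎$$

A *chain* of length $n$ is a sequence of $n$ cells, with repetitions allowed, that starts at the cell containing the point $(1,0)$. Each later cell is related to the previous one in one of three ways:

- it immediately precedes it in time, at the same level;
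- it is the cell one level up whose time interval contains that of the previous cell;
- it is one of the $16$ cells one level down whose time intervals lie inside that of the previous cell.

Let $\mathcal G$ be the event that, for every $n\ge1$, every chain of length $n$ contains fewer than $n/8$ distinct faulty cells.

**Lemma 7.** $\mathbb P(\mathcal G)\ge3/4$.

*Proof.* There are at most $18^n$ chains of length $n$, and the cells of each have at most $2^n$ subsets. By Lemma 6,
$$
\mathbb P(\mathcal G^c)\le\sum_{n\ge1}\big(36\,e^{-47/8}\big)^n\le\sum_{n\ge1}5^{-n}=\frac14. \qquad ∎
$$

### C.4 Proof of Proposition 1

We show that $\sigma_1(0)=\theta$ on $\mathcal G$. The argument is deterministic. It uses only Lemma 5 and the relations among $W$, $b$ and $\sigma$ in Steps 2–4. These relations are preserved when all three change sign, so we may assume $\theta=1$.

**Removing the window.** The map $\phi_{k,t}$ sends $J_k(t-1)$ into $J_k(t)$ and is $(1-h_k/2)$-Lipschitz. As $L\to\infty$, the intervals $\phi_{k,t}\circ\dots\circ\phi_{k,t-L+1}(J_k(t-L))$ are nested and shrink to a point, which we call $\widetilde W_k(t)$. These points satisfy
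$$\widetilde W_k(t)=\phi_{k,t}\big(\widetilde W_k(t-1)\big)\in J_k(t).$$
The rollout in Step 3 starts within distance $1$ of this orbit. Therefore
$$
|W_k(t)-\widetilde W_k(t)|\le(1-h_k/2)^{L_k}\le e^{-5}<0.01. \tag{4}
$$
Set $\widetilde W_0\equiv0$, and define the potential
$$
\Psi(k,t)=\widetilde W_k(t)-k/2,\qquad 0\le k\le N .
$$
It vanishes at level $0$. It is bounded, because $|\widetilde W_k|\le k$.

**The backward walk.** Start at the point $(1,0)$, and stop on reaching level $0$. From $(k,t)$, take the first of the following steps that applies.

1. If $\widetilde W_k(t)=W_{k-1}(t)+1$, move *down* to $(k-1,t)$. By (4), $\widetilde W_{k-1}(t)\le\widetilde W_k(t)-0.99$. Thus $\Psi$ decreases by at least $0.49$.

2. If $\sigma_{k+1}(t)\ne1$, move *up* to $(k+1,t)$. Here $k<N$, because $\sigma_{N+1}\equiv1$. Moreover $W_{k+1}(t)\le W_k(t)$, so (4) gives $\widetilde W_{k+1}(t)\le\widetilde W_k(t)+0.02$. Thus $\Psi$ decreases by at least $0.48$.

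3. Otherwise, move *back* to $(k,t-1)$.

In the third case, $\widetilde W_k(t)$ is not the upper endpoint of $J_k(t)$, so the projection in $\phi_{k,t}$ did not lower its argument. Since $\widetilde W_k(t-1)-W_{k-1}(t-1)\le1$, this gives
$$\widetilde W_k(t)\ge\widetilde W_k(t-1)+h_k\big(b_{k+1}(t)-\tfrac12\big).$$
Using $b_{k+1}\ge-1$ and the value of $h_k$, we conclude that
$$
\Psi(k,t-1)-\Psi(k,t)\le-\frac1{40\,T_{k+1}}+\frac{\mathbb I\{b_{k+1}(t)\ne1\}}{10\,T_{k+1}}. \tag{5}
$$

**Counting the wrong labels.** Consider a finite initial segment of the walk. Let $d$ be its number of up and down steps. Let $\lambda$ be the sum of $1/T_{k+1}$ over its back steps, where $k$ is the level of the step. The back steps form at most $d+1$ maximal runs.

The cells visited by the segment form a chain. A run of $p$ back steps at level $k$ enters at most $p/T_{k+1}+1$ further cells. The chain therefore has length at most
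$$1+d+\lambda+(d+1)=2d+\lambda+2.$$
On $\mathcal G$, the number $F$ of distinct faulty cells in the chain satisfies $F\le(2d+\lambda+2)/8$.

Now consider a run at level $k$ whose steps are taken from the times in $(t_0,t_1]$. The second rule did not apply at any of these times, so $\sigma_{k+1}=1$ throughout $(t_0,t_1]$. By Lemma 5, each such time $t$ has $b_{k+1}(t)=1$, with two kinds of exception.

- The time satisfies $t\le t_0+T_{k+1}+1$. There are at most $2T_{k+1}$ such steps per run. They contribute at most $0.2$ per run to the last term of (5).
- The point $(k,t)$ lies in a faulty cell. Time never increases along the walk, so at most $T_{k+1}$ back steps are taken from any one cell, over all visits. They contribute at most $0.1$ per faulty cell.

Summing over the segment, we obtain
$$
\begin{aligned}
\Psi(\text{end})-\Psi(1,0)
&\le-0.48\,d-\frac\lambda{40}+0.2\,(d+1)+0.1\,F\\
&\le-0.255\,d-\frac\lambda{80}+0.225 .
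\end{aligned}\tag{6}
$$

**Conclusion.** Each step increases $d+\lambda$ by at least $1/T_{N+1}$. If the walk never stopped, (6) would force $\Psi\to-\infty$, contradicting boundedness. The walk therefore reaches level $0$, where $\Psi=0$ and $d\ge1$.

Applying (6) to the whole walk gives $\Psi(1,0)>0$, that is, $\widetilde W_1(0)>1/2$. By (4), $W_1(0)>0$, and so $\sigma_1(0)=1$. This holds on $\mathcal G$, which has probability at least $3/4$ by Lemma 7. ∎
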